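\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[SGD avoids the Hessian outliers]{Stochastic gradient descent avoids the Hessian outliers in many-class classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online stochastic gradient descent (SGD) for softmax classification of a Gaussian mixture whose number of classes $k$ diverges and may be any power of the dimension. We prove that along training the Hessian has at most $k-1$ outliers. Their eigenvectors are built from the current weights rather than the class means, and the SGD iterate is asymptotically orthogonal to all of them. For equally likely classes we solve the dynamics and find three levels in the Hessian spectrum, with exactly $k-1$ eigenvalues at the top. We locate two sharp spectral transitions during training: one when the classifier becomes confident, and one when the softmax freezes in the sense of the random energy model. SGD projected onto the limiting outlier space makes no progress, while before freezing, SGD projected onto its complement has the same limit as SGD. This gives a rigorous instance of a phenomenon found experimentally by Song, Ahn and Yun.
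\end{abstract}

\maketitle

\section{Introduction}
When a classifier with $k$ classes is trained by stochastic gradient descent (SGD), about $k$ eigenvalues of its Hessian tend to be far larger than the others. A basic question about the geometry of training is whether learning takes place in these few directions. The experimental record points both ways.
\begin{enumerate}
\item The number of outliers is $k$ or $k-1$, whatever the number of parameters, and further structure lies between the outliers and the bulk \cite{Sag,Pap,LK}.
\item Along SGD the gradient concentrates in the outlier eigenspace. This led Gur-Ari, Roberts and Dyer \cite{GRD} to propose that training happens in that tiny subspace.
\item Yet SGD stalls if its updates are projected onto this subspace, and is unharmed if the subspace is projected out, as Song, Ahn and Yun \cite{SAY} discovered.
\end{enumerate}

Our starting point is the rigorous evidence for the tiny subspace picture given by Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ}. One of their models is softmax regression for a fixed number of Gaussians of small variance. They show that each diagonal block of the Hessian, and of the second moment matrix of the gradient (the G-matrix), has $k$ outliers whose eigenvectors span the class means, and that the corresponding block of the SGD enters this span. In \cite{BGHJ2} they compute the exact spectrum of these blocks at any fixed variance, and show that the outliers split immediately after initialization. Montanari and Wang \cite{MW} study negative outliers along gradient descent for multi-index models. In all of these works the number of classes or indices is fixed as the dimension $d$ grows, as it is in the theory of summary statistics for SGD \cite{SS,BGJ}.

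With $k$ fixed and small variance, the class means produce order $k^2$ large eigenvalues of the full Hessian, which is not the observed count. Moreover, in language modelling and extreme classification $k$ exceeds $d$, and the span of the means is the whole space. Much less is known for growing $k$. Papyan \cite{Pap} computed a spectrum for softmax regression under an ansatz on the predicted probabilities. Dong, Zhang, Yao and Sun \cite{DZYS} showed that the Hessian at initialization becomes nearly block diagonal as $k$ grows. Learning curves for multi-class SGD are obtained in \cite{CS,TWTE}, the latter for $1\ll k\le d$, and observations (2) and (3) are analysed for quadratic losses in \cite{SAY,Deng}. We know of no earlier description of the Hessian along training when $k\to\infty$.

\subsection{Our contributions}
We give such a description for nearly orthogonal class means, with $k$ as large as any power of $d$. We work at the noise level where classification is nontrivial and at the critical step size. The picture is quite different from the one at fixed $k$.
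\begin{enumerate}
\item The full Hessian has at most $k-1$ outliers. Their eigenvectors rescale the weight vectors of the classes against one another. Each block of the SGD aligns perfectly with the outlier of its own diagonal block, when there is one, but the SGD iterate is \emph{orthogonal} to the outliers of the full Hessian. This does not require equal class frequencies (Theorem~\ref{thm:general}).
\item For equally likely classes, the order $k^2$ summary statistics reduce to an explicit planar system (Theorem~\ref{thm:dynamics}). The Hessian has exactly $k-1$ outliers, and a second group of about $k$ eigenvalues leaves the bulk when the classifier becomes confident (Theorem~\ref{thm:hessian}). The number of outliers of the G-matrix jumps from $k$ to $2k-1$ when the softmax freezes (Theorem~\ref{thm:G}).
\item In the same setting the gradient is also orthogonal to the Hessian outliers. Both halves of observation (3) hold for the limiting outlier space, the second half up to freezing (Theorem~\ref{thm:projected}).
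\end{enumerate}

The mechanism is that a softmax over many classes is the Gibbs measure of Derrida's random energy model \cite{Der}, with the true class planted. This correspondence is familiar from random codes \cite{MM}, associative memories \cite{LM} and other learning problems \cite{LG}. Here SGD lowers the temperature of the model as it grows the weights. The samples that carry the curvature of class $a$ are those whose \emph{noise} points along the weight vector of $a$. The outliers therefore follow the weights, whether or not the weights have learned anything.

\section{Main Results}
A sample is a pair $(y,Y)\in[k]\times\R^d$, and the parameter is $\bx=(x^a)_{a\in[k]}\in(\R^d)^k$. The logits, softmax probabilities and loss are
\[
z_a=x^a\cdot Y,\qquad \pi_a=\frac{e^{z_a}}{\sum_be^{z_b}},\qquad L(\bx;y,Y)=-\log\pi_y,
\]
and $\Phi=\E L$ is the population loss. Online SGD uses a fresh sample at each step:
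\begin{equation}\label{eq:sgd}
\bx_{\ell+1}=(1-\beta h)\,\bx_\ell-\delta\,\nabla L(\bx_\ell;y^{\ell+1},Y^{\ell+1}),\qquad x_0^a\ \text{i.i.d.}\ \cN(0,I_d/d).
\end{equation}
Here $\delta$ is the step size, $\beta$ is the weight decay, and step $\ell$ occurs at time $t=\ell h$. From $\widetilde M$ independent test samples we form
\[
\widehat H(\bx)=\frac k{\widetilde M}\sum_{i\le\widetilde M}\nabla^2L(\bx;\tilde y^i,\widetilde Y^i),\qquad
\widehat G(\bx)=\frac k{\widetilde M}\sum_{i\le\widetilde M}\nabla L(\bx;\tilde y^i,\widetilde Y^i)^{\otimes2}.
\]
These are the matrices of \cite{BGHJ} multiplied by $k$. Their expectations are $H$ and $G$. We write $\Lambda_1\ge\Lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix, and $E_n(\cdot)$ for the span of its top $n$ eigenvectors.

\begin{defn}
The \emph{alignment} of a vector $v$ with a subspace $E$ is $\rho(v,E)=\|P_Ev\|/\|v\|$, and $v$ \emph{lives in} $E$ if $\rho(v,E)=1-o(1)$. A positive semidefinite matrix has \emph{exactly $n$ outliers} if $\Lambda_n$ is bounded away from zero and $\Lambda_{n+1}=o(1)$.
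\end{defn}

\subsection{Mixtures with many classes}
\subsubsection{Data model}
Fix $\kappa\in(0,1)$, $\gamma>0$, $\beta\ge0$ and $0<c\le16\gamma$. Let $k\to\infty$ and put $N=\log k$. The data are
\[
\mathbb P(y=a)=\nu_a/k,\qquad Y=\mu_y+Z,\qquad Z\sim\cN(0,I_d/\lambda).
\]
We assume the following throughout.
\begin{itemize}
\item \emph{Means.} We have $d\ge k^\kappa$ and $|\mu_a\cdot\mu_b-\one_{a=b}|\le k^{-\kappa}$ for all $a,b$.
\item \emph{Frequencies.} The classes are partitioned into groups $I_1,\dots,I_J$ of size at least $\kappa k$. The weight $\nu_a\in[\kappa,1/\kappa]$ is constant on each group, and its value on $I_1$ exceeds its other values by at least $\kappa$.
\item \emph{Scalings.} We have $\lambda=\gamma N$, $\delta=cN^2/d$, $h=\delta/(kN)$, and $\widetilde M/(kd\log(kd))\to\infty$.
\end{itemize}
Orthonormal means qualify. So do independent uniform unit vectors with $k\le d^C$, with high probability, for any $C$ and a suitable $\kappa$. The scaling of $\lambda$ is the one at which the task is nontrivial: for orthonormal means, the Bayes error tends to $0$ if $\gamma>2$ and to $1$ if $\gamma<2$. The scaling of $\delta$ is the one at which gradient noise and signal contribute comparably to the weights.

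\subsubsection{Results and discussion}
Logits must be of order $N$ to single out a class, so we set $\bw=\bx/N$. Define
\begin{equation}\label{eq:F}
(\theta(R),F(R))=\begin{cases}\big(1,\ 1+R/(2\gamma)\big)&R\le2\gamma\quad\text{(liquid phase)},\\[2pt]
\big(\sqrt{2\gamma/R},\ \sqrt{2R/\gamma}\big)&R>2\gamma\quad\text{(frozen phase)}.\end{cases}
\end{equation}
Thus $F$ is the free energy of the random energy model at inverse temperature $\sqrt{R/\gamma}$, and $F'=\theta/(2\gamma)$. For a direction $v=(v^a)\in(\R^d)^k$, put
\[
p_a=v^a\cdot\mu_a,\qquad q_a=v^a\cdot w^a/\gamma,
\]
and let $\bar p,\bar q$ be their averages over $a$. Finally let
\[
\cL(\bx)=k\,\E[\operatorname{diag}(\pi)-\pi\pi^T],\qquad \cO(\bx)=\Big\{(\alpha_ax^a)_{a\in[k]}:\ \sum_a\alpha_a=0\Big\}.
\]
The matrix $\cL$ is the Laplacian of a weighted graph on the classes. The space $\cO$ consists of the relative rescalings of the weight vectors.

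\begin{thm}\label{thm:general}
Fix $0<T_0<T$. With probability $1-o(1)$ the following hold at $\bx_\ell$, uniformly over $\ell h\in[T_0,T]$, with $\theta=\theta(\max_a\|w^a\|^2)$.
\begin{enumerate}
\item Uniformly in $v$,
\begin{equation}\label{eq:H}
\langle v,\widehat Hv\rangle=\theta^2\sum_{a,b}\cL_{ab}\,q_aq_b+o(\|v\|^2).
\end{equation}
In particular $\widehat H_{aa}=\theta^2\gamma^{-2}\cL_{aa}(w^a)^{\otimes2}+o(1)$ for every $a$.
\item Fix $\varsigma>0$, and let $E$ be the span of the eigenvectors of $\widehat H$ with eigenvalue at least $\varsigma$. Then $\dim E\le k-1$, every vector of $E$ lives in $\cO(\bx_\ell)$, and
\[
\rho(\bx_\ell,E)=o(1).
\]
\item There is $t_1=t_1(\kappa,\gamma,\beta,c)>0$ such that for $\ell h\le t_1$, $\widehat H$ has exactly $|I_1|-1$ outliers.
\end{enumerate}
\end{thm}

By (1), blockwise alignment in the sense of \cite{BGHJ} survives: a diagonal block has at most one outlier, and its eigenvector is $x^a_\ell$ itself. This holds even for $\gamma<2$, where classification is impossible. By (2), blockwise alignment is misleading about the full Hessian. The off-diagonal blocks are individually negligible, but together they cancel the curvature in the direction of $\bx_\ell$. By (3), class imbalance makes the outlier space rank deficient: early in training only the most frequent classes have outliers.

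\subsection{Equally likely classes}
In this subsection $\nu_a\equiv1$, and everything can be computed.

\subsubsection{Effective dynamics}
Consider the system started from $m=R=0$, with $\theta=\theta(R)$:
\begin{equation}\label{eq:ode}
\dot m=\eps\Big(1-\frac{\theta m}\gamma\Big)-\beta m,\qquad
\dot R=\eps\Big(2m-\frac{2\theta R}\gamma+\frac{c(2-\theta)}\gamma\Big)-2\beta R.
\end{equation}
We take $\eps=1$ until the first time $t_*\in(0,\infty]$ at which $m=F(R)$. Let
\[
U_0=1-\frac2\gamma-\frac c{2\gamma^2}.
\]
If $U_0\le0$ we stop there and set $t_{\max}=t_*$. If $U_0>0$ we set $t_{\max}=\infty$ and continue with
\begin{equation}\label{eq:slide}
\eps=\beta(2-m)_+/U_0\qquad(t\ge t_*).
\end{equation}
Lemma~\ref{lem:ode} shows that the solution then slides along the curve $m=F(R)$ with $\eps<1$. If $\beta>0$, it converges to a point in the liquid phase with $m=m_\star\in(1,2)$.

\begin{thm}\label{thm:dynamics}
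Fix $T<t_{\max}$. With probability $1-o(1)$, uniformly in $a\in[k]$ and $t=\ell h\le T$,
\[
w_\ell^a\cdot\mu_a=m(t)+o(1),\qquad\|w_\ell^a\|^2=R(t)+o(1),\qquad\Phi(\bx_\ell)/N=F(R(t))-m(t)+o(1).
\]
Moreover $1-\E\pi_y=\eps(t)+o(1)$ at $\bx_\ell$, uniformly for $t$ bounded away from $t_*$.
\end{thm}

So $t_*$ is the time at which the true class begins to receive a positive share of the softmax. Gradient noise inflates $R$ and can freeze the softmax before that. For example, let $\gamma=3$ and $\beta=0$. The explicit solution \eqref{eq:explicit} reaches the curve in the liquid phase if $c<9/2$, and freezes first if $c>9/2$. By continuity, each behaviour persists for small $\beta>0$.

\subsubsection{Results and discussion}
In the next two theorems we fix $t\in(0,t_{\max})\setminus\{t_*\}$ with $\eps(t)>0$, and evaluate everything at time $t$ and at $\bx=\bx_{\lfloor t/h\rfloor}$. The conclusions hold with probability $1-o(1)$. Let $\varphi$ and $\Psi$ be the density and upper tail of a standard Gaussian.

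\begin{thm}\label{thm:hessian}
The Hessian $\widehat H$ has exactly $k-1$ outliers, and its eigenvalues satisfy
\begin{align*}
\Lambda_i&=\eps\theta^3R/\gamma^2+o(1),&&1\le i\le k-1,\\
\sqrt N\,\Lambda_i&=\chi+o(1),&&k+2\le i\le2k-2,\\
N\Lambda_i&=\eps\theta/\gamma+o(1),&&2k<i\le(k-1)d-2.
\end{align*}
If $t<t_*$, then $\chi=0$ and the third line holds from $i=k+2$ on. If $t>t_*$, then
\[
\chi=\sqrt{\gamma/R}\,\big(1-m^2/R\big)\,\varphi(\Psi^{-1}(\eps))>0.
\]
The outlier space $E=E_{k-1}(\widehat H)$ satisfies
\[
\|P_E-P_{\cO(\bx)}\|=o(1),\qquad\rho(\bx,E)=o(1),\qquad\rho(\nabla\Phi(\bx),E)=o(1).
\]
Also $\Phi(\bx+v)\ge\Phi(\bx)-o(N)$ for all $v\in E$ with $\|v\|=O(\|\bx\|)$.
\end{thm}

The last $d$ eigenvalues vanish identically, so the theorem locates all but $O(1)$ of the $kd$ eigenvalues. If $\beta>0$ and the curve is reached in the liquid phase, then $k-O(1)$ eigenvalues leave the bulk exactly at $t_*$. This middle level is distinct from the cross-class level of \cite{Pap}, which has about $k^2$ eigenvalues. Before $t_*$ the loss is of order $N$, so the last assertion says that a move of length $O(\|\bx\|)$ within the outlier space cannot remove a positive fraction of it.

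\begin{thm}\label{thm:G}
Uniformly in $v$,
\begin{equation}\label{eq:G}
\langle v,\widehat Gv\rangle=\eps\Big[\sum_a(p_a-\bar p)^2+\theta^2(1-\theta)\sum_a(q_a-\bar q)^2+k(\bar p-\theta\bar q)^2\Big]+o(\|v\|^2).
\end{equation}
The G-matrix has exactly $k$ outliers in the liquid phase and exactly $2k-1$ in the frozen phase, and $\nabla\Phi(\bx)$ lives in their span. The alignment of $x^a$ with the outlier space of $\widehat G_{aa}$ tends to $m/\sqrt R<1$ in the liquid phase, and to $1$ in the frozen phase.
\end{thm}

At the limit point the last alignment equals $(1+c/(2\gamma m_\star))^{-1/2}$. This answers, for many classes, the question in \cite[Remark 1]{BGHJ} of how a critical step size affects alignment.

We turn to the experiment of \cite{SAY}. Let $\Pi_\ell$ be the orthogonal projection onto the limiting outlier space $\cO(\bx_\ell)$, recomputed at every step.

\begin{thm}\label{thm:projected}
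Let $\beta=0$, and fix $0<t_0<t_*$ and $T>t_0$. Run SGD until time $t_0$ and then modify \eqref{eq:sgd}. The following hold with probability $1-o(1)$.
\begin{enumerate}
\item If $\nabla L$ is replaced by $\Pi_\ell\nabla L$, then $w^a\cdot\mu_a$, $\|w^a\|^2$ and $\Phi/N$ stay within $o(1)$ of their values at $t_0$ up to time $T$.
\item If $\nabla L$ is replaced by $(I-\Pi_\ell)\nabla L$, and $T<t_{\max}$ and $R(T)<2\gamma$, then Theorem~\ref{thm:dynamics} holds unchanged.
\end{enumerate}
Along the modified trajectory, $\|\Pi_\ell-P_{E_{k-1}(\widehat H(\bx_\ell))}\|=o(1)$. This holds on $[t_0,T]$ in case (1), and on compact subsets of $[t_0,T]\cap[t_0,t_*)$ in case (2).
\end{thm}

For $\gamma=3$ and $c<9/2$, say, the second algorithm drives $\Phi/N$ to zero by time $t_*$, while the first does not lower it at all.

\begin{rem}
Observation (2) fails in this model for the Hessian and holds for the G-matrix. This is consistent with \cite{SAY}, where (2) is attributed to stochastic fluctuations along the outlier directions. Such fluctuations are negligible when $d\ge k^\kappa$.
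\end{rem}

\begin{rem}
We do not treat $c>16\gamma$, where the damping coefficient \eqref{eq:damping} can be negative, nor the limiting dynamics after $t_*$ when $U_0\le0$. Theorem~\ref{thm:projected} uses the limit of the outlier projection, and we do not prove it for the exact eigenprojection. The three spectral levels are separated only by factors of order $\sqrt{\log k}$.
\end{rem}

\subsection{Outline and ideas of proof}
The proofs have three parts.
\begin{enumerate}
\item In Sections~\ref{sec:rem} and~\ref{sec:pop} we work at nearly orthogonal weights. A multiplicative form of the Gaussian interpolation bound of Chatterjee \cite{Cha} reduces all softmax moments to independent logits. There, differentiating in the logit of a wrong class amounts to multiplying by $\theta$. This is the integration by parts behind the Ghirlanda--Guerra identities for the random energy model (see \cite{Bov}). It evaluates both population matrices in operator norm.
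\item In Section~\ref{sec:sgd} we show that SGD stays at such weights. The drift of the summary statistics has Lipschitz constant of order $\log k$, so Gronwall's inequality alone loses a factor $k^{CT}$. We show that the large part of the Jacobian is triangular with nonpositive diagonal, which reduces the loss to a small power of $k$. The limit is a sliding solution in the sense of Filippov \cite{Fil}.
\item In Section~\ref{sec:conc} we compare empirical and population matrices in relative error, so that all three levels survive.
\end{enumerate}
Section~\ref{sec:proofs} assembles the theorems.

\subsection{Global notation}
Limits are as $k\to\infty$. Constants $C,c'>0$ and implied constants may depend on the fixed parameters, but not on $k$, $d$, $\ell$ or the class. Matrix errors are in operator norm. We write $\E_l$ for expectation over one sample given $y=l$, and
\[
\partial_a=\partial/\partial z_a,\qquad r_a=\one_{y=a}-\pi_a,\qquad\eta=kh=cN/d,\qquad\iota=k^{-\kappa/3},\qquad\zeta=k^{-\kappa/5}.
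\]

\section{The softmax as a random energy model}\label{sec:rem}
Fix a constant $K$. A \emph{profile} is a family $(m_a,R_a)_{a\in[k]}$, constant on each group, with $0\le R_a\le K$ and $|m_a|\le\sqrt{R_a}+\frac14$. Given a profile, put
\[
R=\max_aR_a,\quad\theta=\theta(R),\quad F=F(R),\quad\sigma_a^2=NR_a/\gamma,\quad\sigma^2=NR/\gamma.
\]
Let $\sE_l$ be expectation for the independent logits $z_a=Nm_a\one_{a=l}+\sigma_ag_a$, where the $g_a$ are standard Gaussians. We call $\bw$ \emph{regular}, with this profile, if
\[
|w^a\cdot\mu_b-m_a\one_{a=b}|\le\zeta,\qquad|w^a\cdot w^b-R_a\one_{a=b}|\le\zeta\qquad\text{for all }a,b.
\]
All estimates in Sections~\ref{sec:rem} and~\ref{sec:pop} are uniform over profiles and regular $\bw$.

A \emph{monomial} is a product $f=\prod_a\pi_a^{n_a}$ of bounded degree $n=\sum n_a$. We have
\begin{equation}\label{eq:deriv}
\partial_af=(n_a-n\pi_a)f.
\end{equation}
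So $\partial_af$ is a combination of monomials that contain $\pi_a$ and every factor of $f$.

\begin{lem}\label{lem:compare}
Let $z,z'$ be Gaussian vectors in $\R^k$ whose means and covariances differ entrywise by at most $\Delta$. For every monomial $f$,
\[
|\log\E f(z)-\log\E f(z')|\le C\Delta,\qquad\Big|\E\log\sum_ae^{z_a}-\E\log\sum_ae^{z'_a}\Big|\le2\Delta.
\]
\end{lem}
\begin{proof}
Interpolate the mean and covariance linearly. By Gaussian integration by parts, the derivative of $\E f$ along the path is at most
\[
\Delta\,\E\Big[\sum_a|\partial_af|+\frac12\sum_{a,b}|\partial_a\partial_bf|\Big]
\]
in absolute value. By \eqref{eq:deriv} and $\sum\pi_a=1$, the two sums are at most $2nf$ and $(4n^2+2n)f$. This bounds the derivative of $\log\E f$. For $\log\sum e^{z_a}$ the sums are at most $1$ and $2$.
\end{proof}

Under $\E_l$ the logits have means $Nw^a\cdot\mu_l$ and covariances $Nw^a\cdot w^b/\gamma$. Hence for regular $\bw$,
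\begin{equation}\label{eq:compare}
\E_lf=(1+O(N\zeta))\,\sE_lf.
\end{equation}
The next lemma is Derrida's formula. We include a proof because we need it uniformly across the freezing point.

\begin{lem}\label{lem:free}
Let $S=\sum_ae^{\sigma_ag_a}$ have at most $k$ terms. Suppose $\max\sigma_a^2=\sigma^2=NR/\gamma$ is attained by at least $\kappa k/2$ of them, and $R=O(1)$. Then $|\log S-NF(R)|\le CN^{1/4}$ with probability $1-O(N^{-2})$.
\end{lem}
\begin{proof}
Since $\theta\le1$, we have $\E S^\theta\le ke^{\theta^2\sigma^2/2}=e^{\theta NF}$. Markov's inequality gives the upper bound.

Let $u=(\theta\sigma-N^{-1/4})_+\le\sqrt{2N}-N^{-1/4}$. The number of terms of maximal variance with $g_a\ge u$ is binomial. Its mean is at least $c'N^{-1/2}e^{N-u^2/2}\ge c'N^{-1/2}e^{N^{1/4}}$. By Chebyshev's inequality it exceeds half its mean with the required probability. In that case
\[
\log S\ge\sigma u+N-u^2/2-\log N\ge N+\theta\sigma^2-\theta^2\sigma^2/2-CN^{1/4}=NF-CN^{1/4}.\qedhere
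\]
\end{proof}

Set
\begin{equation}\label{eq:margin}
s_l=\sqrt{\frac{\gamma N}{R_l\vee\frac14}}\,(m_l-F),\qquad\eps_l=\Psi(s_l),\qquad\tau_l=\sE_l[\pi_l(1-\pi_l)].
\end{equation}

\begin{lem}\label{lem:rules}
Let $f$ be a monomial with exactly $j$ distinct indices other than $l$.
\begin{enumerate}
\item[(i)] We have $\sE_l[1-\pi_l]=\eps_l+o(1)$ and $\sqrt N\tau_l=\sqrt{\gamma/(R_l\vee\frac14)}\,\varphi(s_l)+o(1)$. If $|m_l-F|$ is bounded away from zero, then $\tau_l=O(N^{-2})$.
\item[(ii)] We have $k^j\sE_lf\le C$, with $C$ independent of $K$, and $k^j|\sE_l\partial_lf|\le C\tau_l$. If $f$ contains $\pi_l$ and $j\ge1$, then $k^j\sE_lf\le C\tau_l$.
\item[(iii)] If $f$ contains $\pi_a$ with $a\ne l$, then
\[
(R-R_a)\,k^j\sE_lf=o(1),\qquad k^j\sE_l\partial_af=\theta\,k^j\sE_lf+o(1).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $S(u)=\sum_{b\ne l}e^{uz_b}$. Lemma~\ref{lem:free} gives $\log S(u)=NF(u^2R)+O(N^{1/4})$ with probability $1-O(N^{-2})$, for each fixed $u>0$.

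(i) The variable $\pi_l$ is the logistic function of $z_l-\log S(1)$, and these two terms are independent. Suppose $|m_l-F|$ is bounded below, as it is when $R_l\le\frac14$. Then with probability $1-O(N^{-2})$ the difference has the sign of $m_l-F$ and size at least $c'N$. All the claims follow in this case.

If $R_l\ge\frac14$, the difference divided by $\sigma_l$ is $s_l+g_l+o(1)$ in probability, which gives the first claim. Also $\pi_l(1-\pi_l)$ is the logistic density at the difference. Integrating over $z_l$ first,
\[
\sigma_l\tau_l=\sE_l\int\frac{e^u}{(1+e^u)^2}\,\varphi\Big(\frac{u+\log S(1)-Nm_l}{\sigma_l}\Big)du=\varphi(s_l)+o(1).
\]

(ii) Suppose $f$ contains $\pi_a$ with $a\ne l$. There are at least $(\kappa k/2)^j$ ways to replace its $j$ indices by distinct indices, other than $l$, from the same groups. All give the same expectation. Summing over them and using $\sum\pi_b=1$, we get for any function $\Xi\ge0$
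\begin{equation}\label{eq:average}
k^j\sE_l[f\,\Xi(z_a,\pi_a,\pi_l)]\le C\,\sE_l\sum_{b\sim a,\,b\ne l}\pi_b\,\Xi(z_b,\pi_b,\pi_l),
\end{equation}
where $b\sim a$ means that $b$ is in the group of $a$. Taking $\Xi=1$ and $\Xi=\pi_l$ gives the first and last claims. The middle claim follows from the last and \eqref{eq:deriv} if $j\ge1$. If $j=0$, then $f\le1$ and $\partial_lf=n\pi_l^n(1-\pi_l)$.

(iii) Suppose $R-R_a$ is bounded below. Apply Lemma~\ref{lem:free} to the group of $a$ alone. Since $F$ is strictly increasing, $\sum_{b\sim a,b\ne l}\pi_b\to0$ in probability. With \eqref{eq:average} this gives the first claim.

For the second, suppose first that $R\le\gamma/2$, so that $\theta=1$. Since $F(4R)-2F(R)\le-\frac12$, we have $\sum_{b\ne l}\pi_b^2\le S(2)/S(1)^2\to0$ in probability. By \eqref{eq:average}, the monomials in question that contain $\pi_a^2$ have expectation $o(k^{-j})$. The claim now follows from \eqref{eq:deriv}.

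Suppose next that $R\ge\gamma/2$. Since $F'=\theta/(2\gamma)$ is Lipschitz, for fixed $|u|\le\frac12$ we have, with probability $1-o(1)$,
\[
\sum_{b\ne l}\pi_be^{uz_b}\le\frac{S(1+u)}{S(1)}\le\exp\big(\theta\sigma^2u+CNu^2+o(N)\big).
\]
Take $u$ small, of either sign. It follows that for every $\varsigma>0$, the $\pi$-mass of $\{b\ne l:|z_b/\sigma^2-\theta|>\varsigma\}$ tends to zero in probability. As $\max_{b\ne l}|z_b|/\sigma^2$ is bounded in $L^2$, we get $\sE_l\sum_{b\ne l}\pi_b|z_b/\sigma^2-\theta|\to0$. By integration by parts and \eqref{eq:average},
\[
\frac{R_a}R\,k^j\sE_l\partial_af=k^j\sE_l\Big[\frac{z_a}{\sigma^2}f\Big]=\theta k^j\sE_lf+o(1).
\]
The first claim, applied to the monomials of $\partial_af$, lets us replace $R_a/R$ by $1$.
\end{proof}

Let $\omega_a=\sum_{l\ne a}\nu_l\sE_l\pi_a=O(1)$. This is $k$ times the softmax mass wrongly given to class $a$. Since $\partial_a\pi_a=\pi_a-\pi_a^2$, Lemma~\ref{lem:rules} gives
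\begin{equation}\label{eq:omega}
\begin{gathered}
\sum_l\nu_l\sE_l[\pi_a-\pi_a^2]=\theta\omega_a+o(1),\qquad\sum_{l\ne a}\nu_l\sE_l\pi_a^2=(1-\theta)\omega_a+o(1),\\
(R-R_a)\omega_a=o(1),\qquad\sum_a\omega_a=\sum_a\nu_a\eps_a+o(k).
\end{gathered}
\end{equation}
For equally likely classes we drop the class index from $m_a,\eps_a,\tau_a$. Then $\omega_a=\eps+o(1)$.

\section{Analysis of the population matrices}\label{sec:pop}
The $ab$ block of either population matrix is $\sum_l\nu_l\E_l[f_{ab}Y^{\otimes2}]$. Here $f_{ab}=\one_{a=b}\pi_a-\pi_a\pi_b$ for $H$, and $f_{ab}=r_ar_b$ for $G$. As in \cite{BGHJ} we integrate by parts. Since $x^i/\lambda=w^i/\gamma$,
\begin{equation}\label{eq:ibp}
\begin{aligned}
\E_l[fY]&=\E_l\Big[\Big(\mu_l+\frac1\gamma\sum_iw^i\partial_i\Big)f\Big],\\
\E_l[fY^{\otimes2}]&=\frac{\E_lf}\lambda I_d+\E_l\Big[\Big(\mu_l+\frac1\gamma\sum_iw^i\partial_i\Big)^{\otimes2}f\Big].
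\end{aligned}
\end{equation}
For fixed $k$ and small variance, the terms involving $\bw$ are corrections. Here they carry the Hessian outliers. We first show that each block $v^a$ interacts only with $\mu_a$ and $w^a$.

\begin{prop}\label{prop:reduce}
For regular $\bw$, the quadratic form of $H$ or $G$ at $v$ equals
\begin{equation}\label{eq:reduce}
\sum_{l,a,b}\nu_l\,\sE_l\Big[\Big(\frac{v^a\cdot v^b}\lambda+(\one_{l=a}p_a+q_a\partial_a)(\one_{l=b}p_b+q_b\partial_b)\Big)f_{ab}\Big]+O(\sqrt\zeta)\|v\|^2.
\end{equation}
\end{prop}
\begin{proof}
Put $\mathcal D^l_{ai}=\one_{l=i}\,v^a\cdot\mu_i+\gamma^{-1}(v^a\cdot w^i)\partial_i$ and $e_{ai}=|v^a\cdot\mu_i|+|v^a\cdot w^i|$. By \eqref{eq:ibp}, apart from the identity term, the form is
\[
\sum_{a,b,i,i'}\ \sum_l\nu_l\E_l[\mathcal D^l_{ai}\mathcal D^l_{bi'}f_{ab}].
\]
Let $\mathcal I=\{a,b,i,i'\}$. By \eqref{eq:deriv}, every monomial in the summand contains all indices of $\mathcal I\setminus\{l\}$. By \eqref{eq:compare} and Lemma~\ref{lem:rules}(ii), the sum over $l$ is therefore $O(k^{1-|\mathcal I|}e_{ai}e_{bi'})$.

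We have $\sum_{b,i'}k^{1-|\mathcal I|}\le Ck^{1-|\{a,i\}|}$, and likewise with the two pairs exchanged. The Gram matrices of $(\mu_i)$ and $(w^i)$ have norm $O(k\zeta)$, so $\sum_ie_{ai}^2\le Ck\zeta\|v^a\|^2$. By Cauchy--Schwarz, the terms with $i\ne a$ contribute at most
\[
C\Big(\frac1k\sum_{a,i}e_{ai}^2\Big)^{1/2}\Big(\sum_be_{bb}^2+\frac1k\sum_{b,i'}e_{bi'}^2\Big)^{1/2}\le C\sqrt\zeta\,\|v\|^2.
\]
The same holds for the terms with $i'\ne b$.

In the remaining terms we replace $\E_l$ by $\sE_l$. By \eqref{eq:compare} this changes the coefficients by $O(N\zeta)$ for $a=b$ and by $O(N\zeta/k)$ for $a\ne b$. So it changes the form by $O(N\zeta)\|v\|^2$, and $N\zeta\le\sqrt\zeta$ for large $k$.
\end{proof}

We use the last observation repeatedly: coefficient errors $o(1)$ for $a=b$ and $o(1/k)$ for $a\ne b$ give an error $o(\|v\|^2)$.

\begin{prop}\label{prop:leading}
For regular $\bw$, the matrix $H$ satisfies \eqref{eq:H}. For equally likely classes, $G$ satisfies \eqref{eq:G}. Here $\theta$ and $\eps$ are those of the profile.
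\end{prop}
\begin{proof}
The identity term in \eqref{eq:reduce} is $O(1/N)\|v\|^2$.

Consider $H$, and note that $f_{aa}=\partial_a\pi_a$. By Lemma~\ref{lem:rules}(ii), the terms with $l\in\{a,b\}$ have coefficients $O(\tau_l)$ if $a=b$, and $O(\tau_l/k)$ otherwise. They are negligible, both in \eqref{eq:reduce} and in $\cL_{ab}=\sum_l\nu_l\E_lf_{ab}$. For $l\notin\{a,b\}$, two applications of Lemma~\ref{lem:rules}(iii) replace $\partial_a\partial_b$ by $\theta^2$. This gives \eqref{eq:H}.

For equally likely classes, symmetry, $\cL\one=0$, \eqref{eq:compare} and \eqref{eq:omega} show that
\begin{equation}\label{eq:L}
\cL=\cL^0+O(N\zeta),\qquad\cL^0=(\theta\eps+o(1))\,(I_k-\one\one^T/k),
\end{equation}
where $\cL^0$ is computed with $\sE_l$ and is an exact multiple of the projection. For $G$, we read off the contributions to \eqref{eq:reduce} from Lemma~\ref{lem:rules}, \eqref{eq:omega} and \eqref{eq:L}. Up to negligible errors they are:
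\[
\begin{array}{lll}
l=a=b:&f_{ab}=(1-\pi_a)^2,&\eps p_a^2;\\
l\ne a=b:&f_{ab}=\pi_a^2,&\eps\theta^2(1-\theta)q_a^2;\\
l=a\ne b:&f_{ab}=-(1-\pi_a)\pi_b,&-\eps\theta p_aq_b/k;\\
l,a,b\text{ distinct}:&f_{ab}=\pi_a\pi_b,&\eps\theta^3q_aq_b/k.
\end{array}
\]
The second and fourth lines are summed over $l$, and the case $l=b\ne a$ is symmetric to the third. The total is
\[
\eps\Big[\sum_ap_a^2+\theta^2(1-\theta)\sum_aq_a^2-2\theta k\bar p\bar q+\theta^3k\bar q^2\Big],
\]
which rearranges to \eqref{eq:G}.
\end{proof}

\begin{prop}\label{prop:levels}
Let the classes be equally likely, and let $\bw$ be regular with $\eps$ and $R-m^2$ bounded away from zero. Then the eigenvalues of $H$ satisfy $\Lambda_k=o(1)$ and
\[
\Lambda_i=\begin{cases}\eps\theta^3R/\gamma^2+o(1)&i\le k-1,\\
\tau\,(1-m^2/R+o(1))+O(1/N)&k+2\le i\le2k-2,\\
(\eps\theta+o(1))/\lambda&2k<i\le(k-1)d-2.\end{cases}
\]
If $\tau=o(1/N)$, the last line holds from $i=k+2$ on.
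\end{prop}
\begin{proof}
By Proposition~\ref{prop:reduce} and permutation symmetry, $H=\lambda^{-1}\cL^0\otimes I_d+H'+O(\sqrt\zeta)$, where
\[
\langle v,H'v\rangle=\sum_a(\xi_a-\bar\xi)^T\mathsf T(\xi_a-\bar\xi)+k\,\bar\xi^T\mathsf T'\bar\xi,\qquad\xi_a=(p_a,q_a).
\]
Here $\mathsf T$ is the coefficient matrix of the terms with $a=b$, and $\mathsf T'-\mathsf T$ is $k$ times that of the terms with $a\ne b$. The proof of Proposition~\ref{prop:leading} gives
\[
\mathsf T=\begin{pmatrix}\tau&O(\tau)\\O(\tau)&\eps\theta^3+o(1)\end{pmatrix},\qquad\mathsf T'=o(1).
\]
The Gram matrix of $(\mu_a,w^a/\gamma)$ is $\Gamma+O(\zeta)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{pmatrix}1&m/\gamma\\m/\gamma&R/\gamma^2\end{pmatrix}
\end{equation}
is well conditioned. So, up to $O(\zeta)$, the spectrum of $H'$ consists of the two eigenvalues of $\Gamma\mathsf T$ with multiplicity $k-1$ each, the two eigenvalues of $\Gamma\mathsf T'$, and zeros.

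The matrix $\Gamma\mathsf T$ has trace $\eps\theta^3R/\gamma^2+o(1)$ and determinant $\gamma^{-2}(R-m^2)\,\tau\,(\eps\theta^3+o(1))$. Its eigenvalues are thus $\eps\theta^3R/\gamma^2+o(1)$ and $\tau(1-m^2/R+o(1))\ge0$. Those of $\Gamma\mathsf T'$ are $o(1)$. Since the identity term has norm $O(1/N)$, this gives $\Lambda_k=o(1)$ and the first two lines.

The identity term has the eigenvalue $(\eps\theta+o(1))/\lambda$ with multiplicity $(k-1)d$, and its other eigenvalues are zero. The matrix $H'$ has at most $2k$ positive eigenvalues and at most two below $-C\zeta$. At most $k+1$ of its eigenvalues exceed $C(\tau+\zeta)$. Weyl's inequalities give the remaining claims.
\end{proof}

\section{Analysis of the SGD trajectories}\label{sec:sgd}
In the variables $\bw$, the update is $w^a\mapsto(1-\beta h)w^a+\eta r_aY$. The \emph{drift} of a statistic is the conditional expectation of its increment, divided by $h$. Write $\hat m_a=w^a\cdot\mu_a$ and $\hat R_a=\|w^a\|^2$. We attach to $\bw$ the profile that gives each group the values $(\hat m_a,\hat R_a)$ of its first class.

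\subsection{SGD stays regular}
\begin{prop}\label{prop:regular}
For every $T$ there is $K$ such that, with probability $1-o(1)$, $\bw_\ell$ is regular for all $\ell h\le T$. Up to that time the martingale parts of $m_a$ and $R_a$ are at most $\iota$, and their drifts are, respectively,
\begin{equation}\label{eq:drifts}
\begin{gathered}
\nu_a\eps_a-\theta\omega_am_a/\gamma-\beta m_a+o(1),\\
\nu_a\eps_a(2m_a+c/\gamma)-\omega_a\big(2\theta R_a-c(1-\theta)\big)/\gamma-2\beta R_a+o(1).
\end{gathered}
\end{equation}
\end{prop}
\begin{proof}
With probability $1-o(1)$, all of $w_0^a\cdot\mu_b$ and $w_0^a\cdot w_0^b-N^{-2}\one_{a=b}$ are at most $\iota$ in absolute value. Stop the process at the first step at which it is not regular. We show that it is still regular at that step, if this comes before time $T$.

\emph{Step 1: martingales.} Let $W=\max_i(|Y\cdot\mu_i|+|Y\cdot w^i|)+\eta\|Y\|^2$. By Gaussian and chi-square tail bounds, $W$ has bounded moments of all orders, and
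\begin{equation}\label{eq:W}
W\le C\sqrt N,\qquad\big|\eta\|Y\|^2-c/\gamma\big|\le\iota
\end{equation}
outside an event of probability $O(e^{-N^2})$. Also $\E|r_a|\le C/k$ by Lemma~\ref{lem:rules}(ii).

The random part of the increment of $w^a\cdot\mu_b$ or $w^a\cdot w^b$ is at most $\eta(|r_a|+|r_b|)W$. So the martingale increments $X_\ell$ have conditional $p$-th moments at most $C_p\eta^pN^{p/2}/k$. For $p\ge2$, the Burkholder--Rosenthal inequality \cite{Bur} states that
\[
\E\max_n\Big|\sum_{\ell\le n}X_\ell\Big|^p\le C_p\,\E\Big(\sum_\ell\E[X_\ell^2\mid\mathcal F_{\ell-1}]\Big)^{p/2}+C_p\sum_\ell\E|X_\ell|^p.
\]
Over $Tk/\eta$ steps this is $O((N^2/d)^{p/2})$. Take $p$ large. Then, with probability $1-o(1)$, all $O(k^2)$ stopped martingales stay below $\iota$. We work on this event.

\emph{Step 2: drifts.} Let $D^a=k\E[r_aY]=-k\nabla_a\Phi$, and put
\[
A_a=\nu_a\E_a[1-\pi_a],\qquad B_a=\sum_l\nu_l\E_l[\pi_a-\pi_a^2],\qquad Q_a=\sum_l\nu_l\E_lr_a^2.
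\]
These are $O(1)$. By \eqref{eq:ibp} and Lemma~\ref{lem:rules}(ii),
\begin{equation}\label{eq:D}
D^a=A_a\mu_a-\frac{B_a}\gamma w^a+\sum_{i\ne a}\big(O(1/k)\mu_i+O(1/k)w^i\big).
\end{equation}
The drift of $w^a\cdot\mu_b$ is $D^a\cdot\mu_b-\beta w^a\cdot\mu_b$. By \eqref{eq:W}, the drift of $w^a\cdot w^b$ is
\[
D^a\cdot w^b+D^b\cdot w^a-2\beta w^a\cdot w^b+\frac c\gamma\,k\E[r_ar_b]+O(\iota).
\]
For $a\ne b$ we have $k\E|r_ar_b|=O(1/k)$.

Let $\Omega=\max_{a\ne b}(|w^a\cdot\mu_b|\vee|w^a\cdot w^b|)$. By \eqref{eq:D}, every statistic with $a\ne b$ has drift $O(\Omega+\iota)$. Gronwall's inequality gives $\Omega=O(\iota)$. The drifts of $\hat m_a$ and $\hat R_a$ are then
\begin{equation}\label{eq:exact}
A_a-\frac{B_a}\gamma\hat m_a-\beta\hat m_a+O(\iota),\qquad
2A_a\hat m_a-\frac{2B_a}\gamma\hat R_a+\frac c\gamma Q_a-2\beta\hat R_a+O(\iota).
\end{equation}
By \eqref{eq:compare}, Lemma~\ref{lem:rules}(i) and \eqref{eq:omega}, these give \eqref{eq:drifts}. For large $k$ the second drift is at most $C_0(1+\hat R_a)$, with $C_0$ independent of $K$. So $\hat R_a\le K$ if we choose $K=2e^{C_0T}$. The constraint on $m_a$ in a profile follows from Cauchy--Schwarz.

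\emph{Step 3: two classes in one group.} Let $a\sim b$ be distinct, and put $\Delta_m=\hat m_a-\hat m_b$ and $\Delta_R=\hat R_a-\hat R_b$. Write $\cE$ for any term of size
\[
o(N)(|\Delta_m|+|\Delta_R|)+O(N\iota).
\]
Since $\Omega=O(\iota)$, Lemma~\ref{lem:compare} lets us compute $A,B,Q$ with independent logits having parameters $(\hat m_i,\hat R_i)_{i\in[k]}$, at a cost $O(N\iota)$. In that model $(A_b,B_b,Q_b)$ is $(A_a,B_a,Q_a)$ with the parameters of $a$ and $b$ exchanged. Interpolate linearly between the two sets of parameters. Given the label $l$, the derivatives in $\hat m_i$ and $\hat R_i$ act inside the expectation as $N\one_{l=i}\partial_i$ and $\frac N{2\gamma}\partial_i^2$.

The path stays within $\zeta$ of the profile, so Lemmas~\ref{lem:compare} and~\ref{lem:rules} evaluate these derivatives of $A_a,B_a,Q_a$.
\begin{itemize}
\item Derivatives in $\hat m_b$ and $\hat R_b$ produce monomials containing $\pi_a\pi_b$. They contribute $O(N/k)$.
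\item Terms with $l=a$ in the derivatives in $\hat m_a$ and $\hat R_a$ contribute $o(N)$, by (ii).
\item For $l\ne a$, the operator $\partial_a^2$ acts as $\theta^2$, by (iii).
\end{itemize}
With \eqref{eq:omega} we obtain
\begin{equation}\label{eq:differences}
A_a-A_b=\cE,\quad B_a-B_b=\frac{N\theta^3\omega_a}{2\gamma}\Delta_R+\cE,\quad Q_a-Q_b=\frac{N\theta^2(1-\theta)\omega_a}{2\gamma}\Delta_R+\cE.
\end{equation}
Insert this in \eqref{eq:exact} and use $(R-R_a)\omega_a=o(1)$. The drift of $\Delta_m$ is $O(N)|\Delta_R|+\cE$. The drift of $\Delta_R$ is $-N\varrho\Delta_R+\cE$, where
\begin{equation}\label{eq:damping}
\varrho=\frac{\theta^2\omega_a}{2\gamma^2}\big(2\theta R-c(1-\theta)\big)\ge0.
\end{equation}
The sign is clear if $\theta=1$. Otherwise $2\theta R=4\gamma/\theta$, and $c\theta(1-\theta)\le c/4\le4\gamma$.

Subtract from $\Delta_m,\Delta_R$ their martingale parts, which are $O(\iota)$, and call the results $\Delta_m',\Delta_R'$. For a constant $K'\ge1$ let $\Theta=|\Delta'_m|+K'|\Delta'_R|$. Since $0\le hN\varrho\le1$,
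\[
\Theta_{\ell+1}\le\Theta_\ell+hN\big[(C/K'+o(1))\Theta_\ell+O(\iota)\big],
\]
with $C$ independent of $K'$. Choose $K'$ so that $CT/K'<\kappa/12$. Then $\Theta=O(N\iota k^{\kappa/12})=o(\zeta)$ up to time $T$. Together with Step 2, this shows that the stopped process is regular.
\end{proof}

\subsection{The limiting dynamics}
From here to the end of the section, the classes are equally likely. Let $\psi=m-F(R)$. Along \eqref{eq:ode} we have $\dot\psi=\eps U-\beta V$, where
\[
U=1-\frac{2\theta m}\gamma+\frac{\theta^2R}{\gamma^2}-\frac{c\theta(2-\theta)}{2\gamma^2},\qquad V=m-\frac{\theta R}\gamma=\psi+\Big(1-\frac R{2\gamma}\Big)_+.
\]
On the curve $\psi=0$ these become
\begin{equation}\label{eq:UV}
U=1-\frac2\gamma-\frac{c\theta(2-\theta)}{2\gamma^2}\ge U_0,\qquad V=(2-m)_+,
\end{equation}
with $U=U_0$ wherever $V>0$. So if $U_0>0$, then \eqref{eq:slide} is the unique value of $\eps$ that makes the vector field tangent to the curve.

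\begin{lem}\label{lem:ode}
We have $R>m^2$ for $t>0$, and $m$ and $R$ are nondecreasing up to $t_*$. Suppose $U_0>0$ and $t_*<\infty$. Then $\psi=0$ and $\eps<1$ on $[t_*,\infty)$. If also $\beta>0$, then $m$ converges to the root $m_\star\in(1,2)$ of
\[
P(m)=(2-m)(1-m/\gamma)-U_0m,
\]
and $R-m^2\to cm_\star/(2\gamma)$.
\end{lem}
\begin{proof}
The quantity $R^\perp=R-m^2$ solves $\dot R^\perp=\eps c(2-\theta)/\gamma-2(\eps\theta/\gamma+\beta)R^\perp$, so it is positive for $t>0$. Before $t_*$, the pair $(\dot m,\dot R)$ starts positive. It solves almost everywhere a linear system whose off-diagonal coefficients, $-\theta'm/\gamma$ and $2$, are nonnegative. So it stays nonnegative.

Put $m_\infty=\gamma/(1+\beta\gamma)$. While $\eps=\theta=1$,
\begin{equation}\label{eq:explicit}
m=m_\infty(1-e^{-t/m_\infty}),\qquad R^\perp=\frac{cm_\infty}{2\gamma}(1-e^{-2t/m_\infty})\in\Big(\frac{cm}{2\gamma},\frac{cm_\infty}{2\gamma}\Big).
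\end{equation}

Now let $U_0>0$ and $t_*<\infty$. After $t_*$ the vector field is Lipschitz and tangent to the curve, so $\psi=0$. On the curve, $\dot m=-\beta m$ for $m\ge2$, and $\dot m=\beta P(m)/U_0$ for $m\le2$. Since $P(1)>0>P(2)$, the quadratic $P$ has one root in $(1,2)$. On the liquid part of the curve, substitution gives
\begin{equation}\label{eq:P}
\gamma P(m)=cm/(2\gamma)-R^\perp.
\end{equation}

We claim that $m_\star<m(t_*)$ and $m_\star<m_\infty$. Suppose $R(t_*)\le2\gamma$. Then \eqref{eq:explicit} holds up to $t_*$, and \eqref{eq:P} gives $P(m(t_*))<0$. Hence $m_\star<m(t_*)<m_\infty$. Suppose instead $R(t_*)>2\gamma$, so that $m(t_*)>2$. At the freezing time, \eqref{eq:explicit} gives $2\gamma<m_\infty^2+cm_\infty/(2\gamma)$. Since $c<2\gamma(\gamma-2)$, this forces $m_\infty>2$. The claim follows.

Thus $m>m_\star$ after $t_*$, and $m\downarrow m_\star$ if $\beta>0$. Finally,
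\[
\eps\le\frac{\beta(2-m_\star)}{U_0}=\frac{\beta m_\star}{1-m_\star/\gamma}<1,
\]
because $m_\star<m_\infty$. The limit of $R^\perp$ follows from \eqref{eq:P}.
\end{proof}

\begin{prop}\label{prop:limit}
Let $T<t_{\max}$. On the event of Proposition~\ref{prop:regular}, the profile converges to $(m(t),R(t))$ uniformly on $[0,T]$. The value $\eps$ of the profile converges to $\eps(t)$ uniformly away from $t_*$.
\end{prop}
\begin{proof}
Let $\bu_k(t)$ be the linear interpolation of the profile minus its martingale part. Let $\eps^{(k)}(t)$ be \eqref{eq:margin} evaluated at $\bu_k(t)$. That formula is $O(\sqrt N)$-Lipschitz, so $\eps^{(k)}$ is within $o(1)$ of the value for the profile. By \eqref{eq:drifts}, $\bu_k$ solves \eqref{eq:ode} with $\eps=\eps^{(k)}$, up to a uniform $o(1)$.

Take any sequence of such paths. Along a subsequence $\bu_k$ converges uniformly and $\eps^{(k)}$ converges weakly. The limit solves \eqref{eq:ode}, with $\eps=1$ where $\psi<0$ and $\eps=0$ where $\psi>0$. It therefore agrees with the effective dynamics up to $t_*$. Where $\psi>0$ we have $\dot\psi=-\beta V\le0$, so $\psi$ is never positive.

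Suppose the limit agrees with the effective dynamics up to a time $t'\in[t_*,T)$. By Lemma~\ref{lem:ode} and \eqref{eq:UV}, $U-\beta V>0$ near its position at $t'$. So $\psi$ cannot become negative just after $t'$. Hence $\psi=0$ there, which forces \eqref{eq:slide} almost everywhere. By uniqueness for Lipschitz equations, the agreement extends past $t'$. This proves the first claim, and the second for $t<t_*$.

For times after $t_*$, the function $\psi_k=\psi(\bu_k)$ tends to zero uniformly, and
\[
\dot\psi_k=U\cdot(\eps^{(k)}-\eps)+o(1),\qquad U\ge U_0.
\]
Fix $t>t_*$ and $\varsigma>0$, and let $e_k=\Psi(\sqrt{\gamma N/R(t)}\,\psi_k)$. This is a decreasing function of $\psi_k$. Since $u\varphi(u)$ is bounded, there is a window ending at $t$, of length independent of $k$, on which $|e_k-\eps^{(k)}|$ and $|\eps-\eps(t)|$ are at most $\varsigma/4$ for large $k$.

In this window, $\dot\psi_k\ge U_0\varsigma/3$ whenever $e_k\ge\eps(t)+\varsigma$. Since $\psi_k=o(1)$, this cannot last for the whole window. Once $e_k$ is below that level, it cannot cross it upwards. Thus $e_k(t)\le\eps(t)+\varsigma$, and symmetrically $e_k(t)\ge\eps(t)-\varsigma$. The window length can be chosen uniformly for $t$ away from $t_*$.
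\end{proof}

\section{Concentration of Hessian and G-matrices}\label{sec:conc}
\begin{lem}\label{lem:conc}
Take any $kd$ parameter values independent of the test data. With probability $1-o(1)$, at all of them,
\[
(1-o(1))H-o(1/N)I\preceq\widehat H\preceq(1+o(1))H+o(1/N)I.
\]
The same holds for $\widehat G$ and $G$.
\end{lem}
\begin{proof}
Each sample contributes a positive semidefinite matrix of norm at most $2k\|Y\|^2$. Discard the samples with $\|Y\|^2>Cd/N$, an event of probability at most $e^{-d}$. The norm of the discarded part is bounded by a variable that does not depend on $\bx$ and has mean $O(kde^{-d/2})=o(N^{-2})$. It is therefore negligible, in both the empirical and the population matrix.

Let $\varsigma\in(0,1)$, and conjugate the truncated summands by $(H+\varsigma N^{-1}I)^{-1/2}$. They become independent positive semidefinite matrices of dimension $kd$, with mean at most $I$ and norm at most $B=Ckd/\varsigma$. For such matrices, the matrix Bernstein inequality \cite{Tro} says that the average deviates from its mean by more than $\varsigma$ with probability at most $2kd\exp(-\widetilde M\varsigma^2/(3B))$. Since $\widetilde M/(kd\log(kd))\to\infty$, we can let $\varsigma\to0$ slowly and take a union bound. The proof for $G$ is the same.
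\end{proof}

\section{Proofs of main theorems}\label{sec:proofs}
For large $k$ there are at most $kd$ iterates up to time $T$. We work on the events of Proposition~\ref{prop:regular} and Lemma~\ref{lem:conc}. Since $H$ and $G$ are bounded at regular points, $\widehat H=H+o(1)$ and $\widehat G=G+o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (1) follows from Proposition~\ref{prop:leading}.

For (2), the main term of \eqref{eq:H} is an operator of rank at most $k-1$ with range in $\cO(\bx_\ell)$, because $\cL\one=0$. So $\dim E\le k-1$. A unit vector of $E$ equals $\widehat Hv$ with $\|v\|\le1/\varsigma$, so it is within $o(1)$ of $\cO(\bx_\ell)$.

If $R_a$ is below a small constant, then $|m_a|\le2\sqrt{R_a}$ and $\eps_a=1-o(1)$. By \eqref{eq:drifts}, its drift is then at least a positive constant. So every $R_a$ is bounded below on $[T_0,T]$, and $\|\bw\|^2\ge c'k$. Now take $v=\bw$, for which $q_a=\hat R_a/\gamma$. A graph Laplacian annihilates constants and is at most twice its diagonal. By \eqref{eq:omega},
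\[
\sum_{a,b}\cL_{ab}q_aq_b\le\frac2{\gamma^2}\sum_a\cL_{aa}(\hat R_a-R)^2=o(k).
\]
Hence $\varsigma\rho(\bx_\ell,E)^2\le\langle\bw,\widehat H\bw\rangle/\|\bw\|^2=o(1)$.

For (3), the drifts are bounded, so $m_a$ and $R_a$ are $O(t)+o(1)$. For small $t$ we thus have $\theta=1$ and $\eps_a=1-o(1)$, and \eqref{eq:drifts} gives
\[
R_a=\nu_act/\gamma+O(t^2)+o(1).
\]
If $t_1$ is small and $t\in[T_0,t_1]$, then $R-R_a$ is bounded below for $a\notin I_1$. By \eqref{eq:omega}, $\cL_{aa}=o(1)$ for these $a$, and $\cL_{aa}=k/|I_1|+o(1)$ on $I_1$.

Up to $o(1)$, $\cL$ is invariant under permutations within groups. The edges with an endpoint outside $I_1$ have total weight $o(k)$. By that symmetry they form a graph of maximal degree $o(1)$. So $\cL$ is within $o(1)$ of $k/|I_1|$ times the projection onto mean-zero vectors supported on $I_1$. Now apply \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
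The claims on $w^a\cdot\mu_a$, $\|w^a\|^2$ and $\E\pi_y$ follow from Propositions~\ref{prop:regular} and~\ref{prop:limit}, \eqref{eq:compare} and Lemma~\ref{lem:rules}(i). Under $\sE_l$, the variable $N^{-1}\log\sum_ae^{z_a}$ is bounded in $L^2$. By Lemma~\ref{lem:free}, it equals $m\vee F+o(1)$ in probability. Lemma~\ref{lem:compare} then gives $\Phi/N=(F-m)_++o(1)$, and $m\le F$ along the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
By Lemma~\ref{lem:ode} and Proposition~\ref{prop:limit}, Proposition~\ref{prop:levels} applies. By Lemma~\ref{lem:rules}(i), $\tau=O(N^{-2})$ if $t<t_*$. If $t>t_*$, then $R>1$ and $\sqrt N\tau\to\sqrt{\gamma/R}\,\varphi(\Psi^{-1}(\eps))$. Lemma~\ref{lem:conc} transfers the three levels to $\widehat H$.

By Theorem~\ref{thm:general}, $\rho(\bx,E)=o(1)$, and every vector of $E$ lives in $\cO(\bx)$. The two spaces have the same dimension, so their projections are within $o(1)$.

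The sum in \eqref{eq:D} has norm $O(\sqrt\zeta)$, so
\begin{equation}\label{eq:grad}
-k\nabla_a\Phi=\eps(\mu_a-\theta w^a/\gamma)+o(1).
\end{equation}
Since $R>m^2$, the norm of $\nabla\Phi$ is of order $k^{-1/2}$. The inner product of \eqref{eq:grad} with $w^a$ is independent of $a$ up to $o(1)$. Hence $\|P_{\cO}\nabla\Phi\|=o(k^{-1/2})$, and the same holds for $P_E$. Finally $\Phi$ is convex and $\|\bx\|=O(N\sqrt k)$. For $v$ as in the statement,
\[
\Phi(\bx+v)\ge\Phi(\bx)-\|P_E\nabla\Phi\|\,\|v\|=\Phi(\bx)-o(N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Propositions~\ref{prop:leading} and~\ref{prop:limit} give \eqref{eq:G}. View its main term as a form in $(p,q)\in\R^{2k}$. It has the eigenvalues $\eps$ and $\eps\theta^2(1-\theta)$ with multiplicity $k-1$ each, and $\eps(1+\theta^2)$ and $0$ once each. By \eqref{eq:Gamma}, the map $v\mapsto(p,q)$ is onto, with singular values bounded above and below. This gives the number of outliers, and shows that their span is within $o(1)$ of the range of the main term.

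The vector $(\mu_a-\theta w^a/\gamma)_a$ represents the functional $k(\bar p-\theta\bar q)$, so it belongs to that range. By \eqref{eq:grad}, the gradient lives in the outlier space. Taking $v$ supported on one block gives
\[
\widehat G_{aa}=\eps\big[\mu_a^{\otimes2}+\theta^2(1-\theta)\gamma^{-2}(w^a)^{\otimes2}\big]+o(1),
\]
from which the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:projected}]
We repeat the proof of Proposition~\ref{prop:regular}. After $t_0$ we also stop if the profile has $R<R(t_0)/2$ or, in case (2), $R>2\gamma$. The projection is
\[
(\Pi v)^a=\alpha_a(v)w^a,\qquad\alpha_a(v)=\frac1{\hat R_a}\Big(v^a\cdot w^a-\frac{\sum_b\hat R_b^{-1}v^b\cdot w^b}{\sum_b\hat R_b^{-1}}\Big).
\]
For $v=(r_aY)_a$ we have $|\alpha_a(v)|\le C(|r_a|+1/k)W$, because $\sum_b|r_b|\le2$. So Step 1 is unchanged. The second-order terms involving $\alpha_a(v)$ add $O(\eta N)=O(\iota)$ to the drifts.

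In case (1), $D^a$ is replaced by $\alpha_a(D)w^a$ and the term $k\E[r_ar_b]$ is absent. In case (2), $D^a$ is replaced by $D^a-\alpha_a(D)w^a$. Since $\alpha_a(D)=O(1)$, Step 2 still gives $\Omega=O(\iota)$.

By \eqref{eq:D} and \eqref{eq:differences},
\[
D^a\cdot w^a-D^b\cdot w^b=-\frac{N\theta^3\omega_aR}{2\gamma^2}\Delta_R+\cE.
\]
Thus $\alpha_a(D)=O(N\zeta)=o(1)$, so the bound $\hat R_a\le K$ is unaffected. Also $\alpha_a(D)-\alpha_b(D)=O(N)|\Delta_R|+\cE$, so the drift of $\Delta_m$ is still $O(N)|\Delta_R|+\cE$.

In case (1), the drift of $\Delta_R$ is twice the last display. In case (2) that term cancels, and the drift is $(c/\gamma)(Q_a-Q_b)+\cE$, which is $\cE$ because $\theta=1$. In both cases it has the form $-N\varrho\Delta_R+\cE$ with $0\le\varrho=O(1)$. So Step 3 applies, and the iterates stay regular.

Since $\alpha_a(D)=o(1)$, the profile has drift $o(1)$ in case (1), and drift \eqref{eq:drifts} in case (2). Up to the additional stopping time it therefore converges to a constant in case (1), and to the effective dynamics in case (2), by the proof of Proposition~\ref{prop:limit}. For $\beta=0$ the function $R(t)$ is nondecreasing, so the additional stopping time does not occur before $T$. The claims on $\Phi$, $\E\pi_y$ and $\widehat H$ use only regularity and the limit of the profile, and follow as above.
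\end{proof}

\begin{thebibliography}{99}
\bibitem{BGHJ} G. Ben Arous, R. Gheissari, J. Huang and A. Jagannath. Spectral alignment of stochastic gradient descent for high-dimensional classification tasks. arXiv:2310.03010.
\bibitem{BGHJ2} G. Ben Arous, R. Gheissari, J. Huang and A. Jagannath. Local geometry of high-dimensional mixture models: effective spectral theory and dynamical transitions. arXiv:2502.15655.
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS, 2022.
\bibitem{Bov} A. Bovier. \emph{Statistical Mechanics of Disordered Systems}. Cambridge University Press, 2006.
\bibitem{Bur} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{Cha} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem{CS} E. Collins-Woodfin and I. Seroussi. Exact dynamics of multi-class stochastic gradient descent. arXiv:2510.14074.
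\bibitem{Deng} S. Deng, B. Liao, Z. Ouyang, T. Pang, M. Song and Y. Yang. Suspicious alignment of SGD: a fine-grained step size condition analysis. arXiv:2601.11789.
\bibitem{Der} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{DZYS} Z. Dong, Y. Zhang, J. Yao and R. Sun. Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809.
\bibitem{Fil} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{GRD} G. Gur-Ari, D. A. Roberts and E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754.
\bibitem{LG} E. Levien and T. GrandPre. Phase transitions in learning driven by extremal data. arXiv:2610.29531.
\bibitem{LK} F. Liao and A. Kyrillidis. Understanding the subspace stabilization of the Hessian and gradient covariance matrix. arXiv:2609.31983.
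\bibitem{LM} C. Lucibello and M. M\'ezard. Exponential capacity of dense associative memories. \emph{Phys. Rev. Lett.} 132, 2024.
\bibitem{MM} M. M\'ezard and A. Montanari. \emph{Information, Physics, and Computation}. Oxford University Press, 2009.
\bibitem{MW} A. Montanari and Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
\bibitem{Pap} V. Papyan. Traces of class/cross-class structure pervade deep learning spectra. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{SS} D. Saad and S. A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52, 1995.
\bibitem{Sag} L. Sagun, U. Evci, V. U. G\"uney, Y. Dauphin and L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454.
\bibitem{SAY} M. Song, K. Ahn and C. Yun. Does SGD really happen in tiny subspaces? ICLR, 2025. arXiv:2405.16002.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
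\bibitem{TWTE} K. C. Tsiolis, D. Wu, C. Thrampoulidis and M. A. Erdogdu. SGD in multiclass logistic regression: sequential learning and scaling laws. arXiv:2609.07868.
\end{thebibliography}
\end{document}
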